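\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cases}
\usepackage[margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[A Short Solution of the Soft Classification Problem]{A Short Solution of the Sequential Soft Classification Problem for a Brownian Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Campbell and Zhang determined when the free boundary problem for the soft classification of a Brownian drift has a non-trivial solution, and showed that this solution is unique. We give a short proof of their full theorem using only one-variable calculus. The intermediate value theorem produces the two boundaries. Rolle's theorem then gives the threshold on the signal strength, the location of the boundaries, the obstacle inequality and uniqueness. The same construction identifies the value function.
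\end{abstract}

\maketitle

\section{Introduction and problem set-up}

In the sequential testing of a Brownian drift \cite{PS,Shiryaev}, one learns about a hidden state $\theta\in\{0,1\}$ by watching $X_t=\alpha\theta t+\sigma W_t$. Here $\alpha\neq0$, $\sigma>0$, and the Brownian motion $W$ is independent of $\theta$. Started from a prior $\pi\in(0,1)$, the posterior $\Pi_t:=\mathbb{P}_\pi(\theta=1\,|\,\mathcal{F}^X_t)$ remains in $(0,1)$ and satisfies
\[
d\Pi_t=\frac{\alpha}{\sigma}\Pi_t(1-\Pi_t)\,d\overline{W}_t
\]
for a Brownian motion $\overline W$ in the filtration of $X$; see \cite[Section 21]{PS}.

In the soft classification problem of Campbell and Zhang \cite{CZ}, the observer pays $c>0$ per unit of time, reports $\Pi_\tau$ on stopping, and suffers a loss $\mathscr{L}(\theta,\Pi_\tau)$. With $g(\pi):=\pi\mathscr{L}(1,\pi)+(1-\pi)\mathscr{L}(0,\pi)$, the minimal Bayes risk is
\begin{equation}\label{eqn:problem}
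V_*(\pi):=\inf_{\tau\in\mathcal{T}}\mathbb{E}_\pi\left[c\tau+g(\Pi_\tau)\right],
\end{equation}
where $\mathcal{T}$ consists of the almost surely finite stopping times of $\Pi$. Put
\[
K:=\frac{\alpha^2}{c\sigma^2},\qquad \mathcal{A}f(\pi):=\frac12\pi^2(1-\pi)^2f''(\pi),
\]
so that $\Pi$ has generator $cK\mathcal{A}$. Our hypotheses on $g:[0,1]\to\mathbb{R}$ are those of \cite{CZ}.

\begin{assumption}\label{ass:g}\
\begin{itemize}
\item[(G1)] $g$ is concave, vanishes at $0$ and $1$, and is of class $C^2$ on $(0,1)$.
\item[(G2)] For some $\pi_0\in(0,1)$, the function $\mathcal{A}g$ decreases strictly on $(0,\pi_0)$ and increases strictly on $(\pi_0,1)$.
\end{itemize}
\end{assumption}

\begin{example}
The symmetric cross-entropy loss has $\mathcal{A}g(\pi)=-\frac12\pi(1-\pi)$, and the squared loss has $\mathcal{A}g(\pi)=-\pi^2(1-\pi)^2$. In both cases $\pi_0=1/2$.
\end{example}

The main theorem of \cite{CZ} solves the free boundary problem attached to \eqref{eqn:problem}. As observed there, the task is to find a line tangent at two points to an explicit function $H$. The original proof computes the endpoint limits of $\mathcal{A}g$, and then those of $H'$ by l'H\^opital's rule. It builds two convex bodies from the graph of $H$ and applies Bisztriczky's theorem \cite{Bisz} on common supporting lines. Separate arguments then deal with a weak signal, exclude misplaced boundaries, and check the obstacle inequality.

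We keep the reduction to $H$ and replace the remaining steps by two short lemmas. The first constructs the line by minimization. It therefore needs only that $H$ itself blows up at $0$ and $1$, which is immediate from $g\geq0$. The second applies Rolle's theorem to an \emph{arbitrary} double tangent. The two inflection points of $H$ are obtained from the tangent, already in the right position, so the shape of $H$ need not be studied beforehand.

After a review of earlier work in Section \ref{sec:lit}, we state and prove the theorem in Section \ref{sec:fbp}. Section \ref{sec:verification} is a supplement which connects it to \eqref{eqn:problem}, and Section \ref{sec:conclusion} records what the proof actually requires.

\subsection{Related Literature}\label{sec:lit}
The hard classification problem was solved by Shiryaev \cite{Shiryaev}; see also \cite[Theorem 21.1]{PS}. Both theorems below, the functions $\Psi$ and $H$, and the interpretation of the boundaries as points of double tangency are due to Campbell and Zhang \cite{CZ}. Our contribution is the shorter proof.

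Its ingredients have precedents. Beibel and Lerche \cite{BL} solve two-sided discounted stopping problems by tuning a parameter until the extrema on the two sides of the starting point agree. Lemma \ref{lem:support} is an additive form of their device, and Section \ref{sec:verification} follows their martingale method. Irle and Paulsen \cite{IP} treat linear observation costs in a similar spirit. Descriptions of the value by envelopes appear in Dayanik and Karatzas \cite{DK} for diffusions, and in Morris and Strack \cite{MS} for sequential sampling. Counting zeros by Rolle's theorem, as in Lemma \ref{lem:rolle}, is familiar from Hermite interpolation.

More recently, Gaitsgori and Karatzas \cite[Section 4]{GK} solved a different stopping problem with a similar geometry. They first establish the shape and growth of their analogue of $H'$, then invert its two outer branches, and finally select a level by a balancing condition akin to Maxwell's equal area rule. Our argument needs neither the growth of $H'$ nor its inverse branches. Campbell and Engelund \cite{CE} extend the model of \cite{CZ} to other posterior martingales and to time-dependent costs. We have not compared our argument with their proof for constant costs, but Section \ref{sec:conclusion} notes that it applies under their hypotheses for that case.

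\section{The free boundary problem}\label{sec:fbp}

We seek points $0\leq A\leq B\leq1$ and a function $V:[0,1]\to\mathbb{R}$, continuous on $[A,B]$ and $C^2$ on $(A,B)$, such that
\begin{numcases}{}
\mathcal{A}V=-K^{-1} & on $(A,B)$, \label{eqn:ode}\\
V=g \ \text{ and } \ V'=g' & at $A$ and at $B$, \label{eqn:fit}\\
V<g & on $(A,B)$, \label{eqn:obstacle}\\
V=g & on $[0,A]\cup[B,1]$. \label{eqn:stop}
\end{numcases}
A solution is \emph{non-trivial} if $A<B$. Following \cite{CZ}, define on $(0,1)$
\[
\Psi(\pi):=(1-2\pi)\log\frac{\pi}{1-\pi},\qquad H:=g-2K^{-1}\Psi .
\]
By (G1) we have $g\geq0$, while $\Psi\leq0$ and $\Psi(0+)=\Psi(1-)=-\infty$. Hence
\begin{equation}\label{eqn:blowup}
H\geq0\quad\text{and}\quad H(0+)=H(1-)=\infty.
\end{equation}
Also $\Psi''(\pi)=-\pi^{-2}(1-\pi)^{-2}$, so that $\mathcal{A}\Psi=-1/2$ and
\begin{equation}\label{eqn:sign}
H''\ \text{ has the same sign as }\ \mathcal{A}H=\mathcal{A}g+K^{-1}.
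\end{equation}
An affine function $\ell$ is a \emph{double tangent at} $(A,B)$ if $0<A<B<1$ and both $H-\ell$ and its derivative vanish at $A$ and $B$. A pair $0<A<B<1$ carries a double tangent exactly when
\begin{equation}\label{eqn:tangent}
H(B)-H(A)=H'(A)(B-A),\qquad H'(A)=H'(B).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.1]{CZ}}]\label{thm:main}
For any $A=B\in(0,1)$, the function $V\equiv g$ solves \eqref{eqn:ode}--\eqref{eqn:stop}. A non-trivial solution exists if and only if $\mathcal{A}g(\pi_0)<-K^{-1}$. In that case:
\begin{enumerate}
\item[(i)] The system \eqref{eqn:tangent} has exactly one solution with $0<A^*<B^*<1$.
\item[(ii)] The set $U:=\{\pi\in(0,1):\mathcal{A}g(\pi)<-K^{-1}\}$ is an interval $(\pi_*,\pi^*)$, and $A^*<\pi_*<\pi^*<B^*$.
\item[(iii)] The non-trivial solution is unique. Its boundaries are $A^*$ and $B^*$, it belongs to $C^1(0,1)\cap C^2((0,1)\setminus\{A^*,B^*\})$, and
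\begin{equation}\label{eqn:solution}
V(\pi)=\begin{cases}
2K^{-1}\Psi(\pi)+H(A^*)+H'(A^*)(\pi-A^*), & \pi\in(A^*,B^*),\\
g(\pi), & \pi\in[0,A^*]\cup[B^*,1].
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

In \cite{CZ}, uniqueness for \eqref{eqn:tangent} is stated under the constraints $A\leq\pi_*$ and $B\geq\pi^*$. Parts (i) and (ii) contain that statement and show that the constraints follow from $A<B$.

Our first lemma finds a line under the graph of $H$ that touches it on each side of a given point.

\begin{lemma}\label{lem:support}
For every $p\in(0,1)$ there is an affine function $\ell$, with $\ell\leq H$ on $(0,1)$, which equals $H$ at some $A\in(0,p]$ and at some $B\in[p,1)$.
\end{lemma}

\begin{proof}
For $m\in\mathbb{R}$ let
\[
L(m):=\min_{0<\pi\leq p}\{H(\pi)-m(\pi-p)\},\qquad R(m):=\min_{p\leq\pi<1}\{H(\pi)-m(\pi-p)\}.
\]
The minima are attained by \eqref{eqn:blowup}, and they are Lipschitz in $m$ because $|\pi-p|\leq1$. As $m\to\infty$ we have $L(m)\geq0$, since $H\geq0$, while $R(m)\to-\infty$, as is seen by fixing any $\pi>p$. As $m\to-\infty$ the roles are reversed. So $L(m)=R(m)$ for some $m$. Take $\ell(\pi):=L(m)+m(\pi-p)$, and let $A$ and $B$ attain the two minima.
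\end{proof}

The second lemma describes every double tangent. It is the only place where (G2) is used.

\begin{lemma}\label{lem:rolle}
If $\ell$ is a double tangent at $(A,B)$, then $U=(\pi_*,\pi^*)$ with $A<\pi_*<\pi_0<\pi^*<B$, and $H>\ell$ on $(0,1)\setminus\{A,B\}$.
\end{lemma}

\begin{proof}
Let $D:=H-\ell$. By Rolle's theorem, $D'$ vanishes at a point of $(A,B)$, in addition to $A$ and $B$. By Rolle's theorem again, $D''=H''$ has two zeros $\pi_*<\pi^*$ in $(A,B)$. At both of them $\mathcal{A}g=-K^{-1}$, by \eqref{eqn:sign}. Thus (G2) forces $\pi_*<\pi_0<\pi^*$, with $D''<0$ on $(\pi_*,\pi^*)$ and $D''>0$ outside $[\pi_*,\pi^*]$. In particular $U=(\pi_*,\pi^*)$.

On $(0,\pi_*]$ the function $D$ is strictly convex and $D(A)=D'(A)=0$, so it is positive except at $A$. Likewise it is positive on $[\pi^*,1)$ except at $B$. On $[\pi_*,\pi^*]$ it is concave and positive at both ends, hence positive.
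\end{proof}

The theorem follows by putting the two lemmas together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $A=B$ and $V\equiv g$, then \eqref{eqn:ode} and \eqref{eqn:obstacle} are vacuous and the other conditions are clear.

\emph{Reduction to double tangents.} Consider a non-trivial solution. By \eqref{eqn:ode}, $V=2K^{-1}\Psi+\ell$ on $(A,B)$ for an affine $\ell$. Since $V$ is bounded there and $\Psi$ is unbounded near $0$ and $1$, we have $0<A<B<1$. Now $g-V=H-\ell$ on $[A,B]$, so \eqref{eqn:fit} says that $\ell$ is a double tangent at $(A,B)$. Thus $V$ has the form \eqref{eqn:solution} with boundaries $A,B$. Conversely, for any pair carrying a double tangent, this formula satisfies \eqref{eqn:ode}, \eqref{eqn:fit} and \eqref{eqn:stop} by construction, and \eqref{eqn:obstacle} by Lemma \ref{lem:rolle}. It has the stated regularity because its pieces are $C^2$ and agree to first order at the boundaries. It remains to determine which pairs carry a double tangent.

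\emph{Necessity and location.} If there is such a pair, Lemma \ref{lem:rolle} gives (ii) and shows that $\pi_0\in U$, that is, $\mathcal{A}g(\pi_0)<-K^{-1}$.

\emph{Existence.} Suppose that $\mathcal{A}g(\pi_0)<-K^{-1}$, so $H''(\pi_0)<0$, and apply Lemma \ref{lem:support} with $p=\pi_0$. The points $A$ and $B$ minimize $H-\ell$ over the open interval $(0,1)$, so $H'=\ell'$ and $H''\geq0$ at both. In particular neither equals $\pi_0$. Hence $A<B$, and $\ell$ is a double tangent at $(A,B)$.

\emph{Uniqueness.} Suppose that $\ell_1$ and $\ell_2$ are double tangents at different pairs $(A_1,B_1)$ and $(A_2,B_2)$. By Lemma \ref{lem:rolle}, $\ell_1=H\geq\ell_2$ at $A_1$ and $B_1$, with strict inequality at one of them at least. The same lemma gives $A_1<\pi_0<B_1$, so $\ell_1(\pi_0)>\ell_2(\pi_0)$. Exchanging the indices gives the opposite inequality, a contradiction.
\end{proof}

\section{Verification and the convex envelope}\label{sec:verification}

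Lemma \ref{lem:support} also identifies the value function, using It\^o's formula for smooth functions only and no estimate on $g'$. Write $\tau_{A,B}:=\inf\{t\geq0:\Pi_t\notin(A,B)\}$.

\begin{theorem}[{cf.\ \cite[Theorems 3.1 and 3.3]{CZ}}]\label{thm:verification}
If $\mathcal{A}g(\pi_0)<-K^{-1}$, then $V_*$ is given on $(0,1)$ by \eqref{eqn:solution} and $\tau_{A^*,B^*}$ is optimal. Otherwise $V_*=g$. In both cases $V_*-2K^{-1}\Psi$ is the convex envelope of $H$.
\end{theorem}

\begin{proof}
Fix a prior $p\in(0,1)$ and an affine $\ell\leq H$, and set $F:=2K^{-1}\Psi+\ell\leq g$. Then $cK\mathcal{A}F=-c$, and $\pi(1-\pi)F'(\pi)$ is bounded because
\[
\pi(1-\pi)\Psi'(\pi)=1-2\pi-2\pi(1-\pi)\log\frac{\pi}{1-\pi}.
\]
By It\^o's formula, $ct+F(\Pi_t)$ is a martingale. Therefore, for $\tau\in\mathcal{T}$ and $n\geq1$,
\begin{equation}\label{eqn:martingale}
F(p)=\mathbb{E}_p\left[c(\tau\wedge n)+F(\Pi_{\tau\wedge n})\right]\leq\mathbb{E}_p\left[c(\tau\wedge n)+g(\Pi_{\tau\wedge n})\right].
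\end{equation}
As $g$ is bounded by (G1), letting $n\to\infty$ yields $F(p)\leq V_*(p)$.

Suppose in addition that $\ell=H$ at points $A\leq p\leq B$. The equality in \eqref{eqn:martingale} holds for $\tau=\tau_{A,B}$, and $F$ is bounded on $[A,B]$, so $\mathbb{E}_p[\tau]<\infty$. Since $F(\Pi_\tau)=g(\Pi_\tau)$, in the limit we get $F(p)=\mathbb{E}_p[c\tau+g(\Pi_\tau)]$. Thus $V_*(p)=F(p)$ and $\tau_{A,B}$ is optimal.

If the double tangent exists and $p\in(A^*,B^*)$, take it as $\ell$. In every other case take $\ell$ from Lemma \ref{lem:support}. Then $A<p<B$ is impossible, since $\ell$ would be a double tangent at $(A,B)$. So $p\in\{A,B\}$ and $V_*(p)=g(p)$. We have also shown that $V_*-2K^{-1}\Psi$ is the pointwise maximum of the affine minorants of $H$, which is its convex envelope.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The proof of Theorem \ref{thm:main} uses only the blow-up \eqref{eqn:blowup} of $H$, the corresponding blow-up of $\Psi$, the identity $\mathcal{A}\Psi=-1/2$, and (G2). Two extensions of that theorem follow with no further work.
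\begin{enumerate}
\item[(i)] Concavity and the endpoint values of $g$ served only to give $g\geq0$. Adding the same constant to $g$ and $V$ preserves \eqref{eqn:ode}--\eqref{eqn:stop}. So (G1) may be weakened to the requirement that $g$ be $C^2$ on $(0,1)$ and bounded below.
\item[(ii)] The coefficient $\pi(1-\pi)$ in $\mathcal{A}$ may be replaced by any positive continuous function $s$ on $(0,1)$ for which
\[
\Psi(\pi):=-\int_{1/2}^{\pi}\int_{1/2}^{u}s(v)^{-2}\,dv\,du
\]
tends to $-\infty$ at both endpoints. This is the Feller condition in \cite[Assumption A]{CE}.
\end{enumerate}

\end{document}
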